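# Event Study Plots with Unit-Specific Clocks: Optimal Registration, and Inference without Parallel Trends, under Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treated units respond to a policy at different times and speeds, and an event study plot averages over these unobserved clocks. We determine what the clocks cost and what they reveal, assuming that the untreated noise has the same unknown law in both groups and is independent of the effects.

Under parallel trends, consider effect curves of smoothness $s>2$ with a common pattern of nondegenerate turning points. With $n$ units per group and $T$ periods, the minimax sup-norm rate for the registered (time-aligned) effect is $(1/T+\log\log n/\log n)^s$. A band with finite-sample coverage attains this rate under a first-moment bound on the noise.

Without parallel trends, suppose that each unit completes its response within a known time $\ell$ of starting it. For continuously observed paths with third moments, the average effect curve is point identified if and only if the responses are spread over a period of at least $2\ell$ and take more than two forms. If the spread also exceeds $2\ell$ and further moment conditions hold, there are a $\sqrt n$-consistent estimator and a simultaneous band that are invariant to every differential trend.

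## 1 Introduction

Difference-in-Differences (DiD) studies usually report their findings in an event study plot, which shows the average treatment effect at each date. When units respond at different speeds, this average need not resemble the response of any unit. If all units reach the same peak at different times, for example, the plot shows a lower and wider peak. Fang and Liebl (2025) treat outcome paths as functional data and construct simultaneous bands for the average curve. They close by suggesting that *registration*, the alignment of curves in time, could remove this distortion.

Two difficulties stand between that suggestion and honest inference. First, no individual effect curve is observed. Each is added to an untreated path that may be just as large and just as smooth, so finer sampling does not separate the two. Aligning the observed paths would align the noise as well. Second, the plot relies on parallel trends. Honest methods replace this assumption by a bound on its violation, but pre-treatment data cannot verify the bound after treatment.

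We address both difficulties under one additional assumption: the untreated noise has the same law in both groups and is independent of the effects.

Our first contribution is the exact minimax rate for registration, for smooth effect curves with nondegenerate turning points and under parallel trends (Theorems 2.1 and 2.2). The clocks, the amplitudes and the noise law are all nonparametric. The rate is logarithmic in $n$, so the $\sqrt n$ bands available for the average curve have no counterpart over this class. Arbitrary clocks are nevertheless no harder than very simple ones. If the curves have a turning point, the same rate is unavoidable when units share one shape, differ only by a constant speed, and have known Brownian noise.

Our second contribution shows that differences in timing can replace parallel trends. Suppose each response lasts at most a known time. A unit that responds early then cannot also respond late, so the covariance between its early and late effect increments is minus the product of their means. A trend shared by the treated group leaves this covariance unchanged. We derive the sharp identified set that results, an exact condition for point identification, and an estimator with a Gaussian process limit (Theorems 3.1 and 3.2). Theorem 3.3 covers responses of unlimited duration when there are finitely many clocks and amplitudes vary.

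The literature on registration defines the aligned mean through landmarks or local variation (Kneip and Gasser, 1992; Chakraborty and Panaretos, 2021). Its consistency results require each curve to be recoverable. When the noise does not vanish, alignment estimators can be inconsistent (Bigot and Charlier, 2011; Devilliers et al., 2017). For random shifts, Bigot and Gadat (2010) find the minimax rate when the shift law is known. For an unknown shift law, Bontemps and Gadat (2014) obtain logarithmic upper and lower bounds with different exponents. Bandeira et al. (2020) and Hirn and Little (2021) use invariant moments for shifts and dilations. We know of no earlier rate for nonparametric clocks of unknown law under non-vanishing functional noise.

The literature on deconvolution supplies our statistical tools. The ratio $\log\log n/\log n$ appears for bounded scalar signals in Meister (2007) and Wu and Yang (2020). Pairing polynomial approximation with moment matching follows Lepski et al. (1999) and Cai and Low (2011). The new step is an approximation theorem for landmarks, viewed as functionals of a whole curve. It uses a smoothed Kac–Rice formula and remains sharp at turning points, where inverse curves are singular.

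The literature on honest DiD bounds the differential trend (Rambachan and Roth, 2023), and work on functional DiD targets the average curve (Fang and Liebl, 2025; Nie et al., 2026). Independence assumptions have been used to recover distributions of effects (Heckman et al., 1997; Arellano and Bonhomme, 2012; Botosaru and Liu, 2025). Section 3 draws on identification through higher moments and excess variance (Geary, 1942; Graham, 2008), and on recovering a low-rank covariance from its entries away from the diagonal (Descary and Panaretos, 2019). We have not seen these ideas used to remove a differential trend.

Section 2 develops the registration theory. Section 3 drops parallel trends. Section 4 discusses limitations, and the Appendix contains all proofs.

## 2 Theory and Methods

### 2.1 Identification

Rescale the event window to $[0,1]$. Let $X_i(t)$ be the outcome of unit $i$ at time $t$ minus its outcome at the reference date, which removes the unit fixed effect. We observe $n\ge16$ treated units ($D_i=1$) and $n$ controls ($D_i=0$), all independent, with
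$$
X_i(t)=D_i\{\Delta(t)+\tau_i(t)\}+\varepsilon_i(t).\tag{1}
$$
Here $\tau_i$ is the individual effect curve, drawn from a law $P$, and $\Delta$ is a deterministic differential trend. The noise $\varepsilon_i$ includes the common trend. All curves are continuous. The usual target is $\theta_{ATT}(t)=\mathbb E\,\tau_i(t)$.

In the practical scenario, paths are observed at $0,1/T,\dots,1$. In the oracle scenario, written $T=\infty$, they are observed everywhere.

Fix $s>2$, $B,\kappa>0$ and an integer $J\ge0$. Let $\mathcal H$ be the set of curves $\tau$ with Hölder norm of order $s$ at most $B$, exactly $J$ critical points, and
$$
|\tau'|+|\tau''|\ge\kappa\ \text{ on }[0,1],\qquad \tau'(0)\ge\kappa,\qquad |\tau'(1)|\ge\kappa .
$$
The Hölder norm bounds the derivatives of order less than $\lceil s\rceil$ and the Hölder constant, with exponent $s+1-\lceil s\rceil$, of the highest of them. The sign of $\tau'(0)$ is a normalization common to all units.

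**Assumption I (Independent Noise):** The law of $\varepsilon_i$ is the same in both groups, and $\varepsilon_i$ is independent of $\tau_i$.

**Assumption II (Parallel Trends):** $\Delta=0$.

**Assumption III (Regularity):** $P(\mathcal H)=1$ and $\sup_t\mathbb E|\varepsilon_i(t)|\le\sigma$, where $\sigma>0$.

For $\tau\in\mathcal H$, the *landmarks* $0=x_0<x_1<\dots<x_{J+1}=1$ are the endpoints and the critical points. A *stage* is a number $v=j+w$ with $j\in\{0,\dots,J\}$ and $w\in[0,1]$. Its level is
$$
y_\tau(v)=(1-w)\tau(x_j)+w\tau(x_{j+1}),
$$
and its time $t_\tau(v)$ is the unique point of $[x_j,x_{j+1}]$ at which $\tau$ takes that level. Write $y_P(v)$ and $t_P(v)$ for their means under $P$. The map $t_P$ is an increasing homeomorphism from $[0,J+1]$ to $[0,1]$. We define the **registered effect** $\theta_P$ by
$$
\theta_P\big(t_P(v)\big)=y_P(v).\tag{2}
$$

The registered effect plots the average size of each stage against the average time at which units reach it. In the classical warping model, $\tau_i=A_i\,\theta\circ h_i$, where $A_i>0$ has mean one and the clock $h_i$ is an increasing bijection of $[0,1]$ with $\mathbb E\,h_i^{-1}(t)=t$. In that model $\theta_P=\theta$. Definition (2) also applies when there is no common shape.

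### 2.2 Estimator and Confidence Band

For an integer $1\le L\le T$, let $t_k=\lfloor kT/L\rfloor/T$ for $k=0,\dots,L$, with $t_k=k/L$ if $T=\infty$. Let $\Omega_L$ be the set of linear functionals
$$
\omega(g)=L^{-s}\sum_{k=0}^Lj_k\,g(t_k),\qquad j_k\in\mathbb Z,\quad\sum_k|j_k|\le L^2,
$$
and let $\Omega$ be the union of the $\Omega_L$ over $L\le\min\{T,\log n\}$.

Write $\widehat\psi_d(\omega)$ for the average of $e^{\mathrm i\omega(X_i)}$ in group $d$, and put $\psi_Q(\omega)=\int e^{\mathrm i\omega(\tau)}Q(d\tau)$. We retain the effect laws that explain the difference between the groups:
$$
\widehat{\mathcal Q}=\Big\{Q:\ Q(\mathcal H)=1,\ \max_{\omega\in\Omega}\big|\widehat\psi_1(\omega)-\psi_Q(\omega)\widehat\psi_0(\omega)\big|<2c_n\Big\},
\qquad c_n=2\sqrt{\frac{\log(8|\Omega|/\alpha)}{n}} .
$$
The simultaneous confidence band is
$$
\widehat{\operatorname{SCB}}(t)=\Big[\inf_{Q\in\widehat{\mathcal Q}}\theta_Q(t),\ \sup_{Q\in\widehat{\mathcal Q}}\theta_Q(t)\Big],
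$$
or $\{0\}$ if $\widehat{\mathcal Q}$ is empty. Its midpoint is our estimator. No individual curve is aligned.

### 2.3 Minimax Theory

Define
$$
\rho_{n,T}=\Big(\frac1T+\frac{\log\log n}{\log n}\Big)^{s}.
$$

**Theorem 2.1 (Honest Band for the Registered Effect).** Under Assumptions I–III, for every $n\ge16$, $1\le T\le\infty$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$
\theta_P(t)\in\widehat{\operatorname{SCB}}(t)\quad\text{and}\quad\operatorname{length}\widehat{\operatorname{SCB}}(t)\le C\rho_{n,T}\qquad\text{for all }t\in[0,1].
$$
The constant $C$ depends only on $(s,B,\kappa,J,\sigma,\alpha)$.

The noise may be heavy-tailed, rough or smooth, and arbitrarily dependent over time. The coverage statement does not use the moment bound. The next theorem shows that the rate cannot be improved.

**Theorem 2.2 (Matching Lower Bound).** Let $B$ be large enough and $\kappa$ small enough, depending on $(s,J)$. Let $\Delta=0$ and $\varepsilon=\sigma W$, with $W$ a standard Brownian motion. For each $\gamma\in(0,1)$ there is $c>0$ such that, for all $n\ge16$ and $T$, there are laws $P_+,P_-$ on $\mathcal H$ with
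$$
\|\theta_{P_+}-\theta_{P_-}\|_\infty\ge c\rho_{n,T},
$$
whose full samples are within total variation distance $\gamma$. If $J\ge1$, the laws can be chosen of the form $\tau_i(t)=\theta_\pm(S_it)$, with a deterministic shape $\theta_\pm$ and a scalar speed $S_i\in[1,2]$.

Consequently, under one of the two laws, any estimator errs by at least $c\rho_{n,T}/2$ with probability at least $(1-\gamma)/2$. Any band with coverage $1-\alpha$ under both has maximal width at least $c\rho_{n,T}$ with probability at least $1-2\alpha-\gamma$. Thus $\rho_{n,T}$ is the minimax rate for both estimation and honest bands.

**Remark 1.** For $J\ge1$, the proof shows that the logarithmic term is already incurred in estimating the height of the peak. It also shows that the lower bound holds for a suitable known Gaussian noise with twice continuously differentiable paths, the regularity assumed by Fang and Liebl (2025).

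## 3 Honest Causal Inference

We now drop Assumptions II and III and work in the oracle scenario. The trend $\Delta$ is any continuous function. It may be the realization of a shock to the whole treated group, in which case two-group DiD is inconsistent (Donald and Lang, 2007). The window may begin before the formal treatment date, so anticipation within the window is allowed.

### 3.1 Identification without Parallel Trends

Call a curve *active* at $t$ if it is not constant on any neighborhood of $t$. Call it *short* if its active points lie in an interval of length $\ell$, where $\ell>0$ is known.

**Assumption IV (Short Responses):** Almost surely, $\tau_i(0)=0$ and $\tau_i$ is short.

The start date, shape, sign and final level of the response may all vary across units. Effects may be permanent.

Let $\mathcal A$ be the set of times $t$ such that, on each neighborhood of $t$, the curve $\tau_i$ is nonconstant with positive probability. The **spread** $\Lambda$ is the diameter of $\mathcal A$, or zero if $\mathcal A$ is empty.

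Write $g[F]$ for the increment of $g$ over an interval $F$. Let $\Gamma(F,G)$ be the covariance of $X[F]$ and $X[G]$ among treated units minus the same covariance among controls. Define $\Gamma(\cdot,\cdot,\cdot)$ likewise from third central moments. Cumulants of independent variables add, so under Assumption I these are the central moments of the increments of $\tau$.

Call $F$ and $G$ *separated* if their distance is at least $\ell$. Assumption IV then gives $\tau[F]\tau[G]=0$. Take the expectation of this identity, and then its covariance with $\tau[G]$. This shows that $m=\theta_{ATT}$ solves
$$
\Gamma(F,G)+m[F]\,m[G]=0,\tag{3}
$$
$$
\Gamma(F,G,G)+m[F]\,\Gamma(G,G)+m[G]\,\Gamma(F,G)=0.\tag{4}
$$

**Theorem 3.1 (Sharp Identified Set).** Consider model (1) under Assumptions I and IV, with finite third moments at each date and unrestricted continuous $\Delta$. The identified set for $\theta_{ATT}$ consists exactly of the continuous $m$ with $m(0)=0$ that solve (3) and (4) for all separated $F,G$. Moreover:

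1. If $\Lambda<2\ell$, the set is unbounded.
2. If $\Lambda\ge2\ell$ and $P$ is concentrated on two curves, the set has exactly two elements.
3. If $\Lambda\ge2\ell$ and $P$ is not concentrated on two curves, then $\theta_{ATT}$ is point identified.

Second and third moments therefore contain all the identifying information. The group means, on which the usual plot is based, are not used.

### 3.2 Simultaneous Inference

A *design* consists of a date $\mu$, two anchor intervals $I_1\subset[0,\mu-\ell]$ and $I_2\subset[\mu+\ell,1]$, and a separated pair $(F,G)$ with $G\in\{I_1,I_2\}$. Applying (4) to $(F,G)$ and to $(G,F)$ gives
$$
m[G]=\frac{\Gamma(F,G)\Gamma(F,G,G)-\Gamma(G,G)\Gamma(F,F,G)}{\Gamma(F,F)\Gamma(G,G)-\Gamma(F,G)^2}.\tag{5}
$$
For any interval $F'$ separated from an anchor $I$, equation (4) gives
$$
m[F']=-\frac{\Gamma(F',I,I)+m[I]\,\Gamma(F',I)}{\Gamma(I,I)}.\tag{6}
$$
Use (6) first to obtain the increment over the other anchor. Then use it for $[0,t\wedge\mu]$ with anchor $I_2$, and for $[\mu,t\vee\mu]$ with anchor $I_1$. These two increments sum to $m(t)$.

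Fix an enumeration of the designs whose dates are all rational. Among the first $n$, select the first whose three estimated denominators exceed $n^{-1/4}$. Define $\widehat\theta_{ATT}$ by (5) and (6) with sample moments, and set it to zero if no design qualifies.

**Assumption V (Moments):** There is $\eta_0>0$ such that, for every $p\ge1$ and $Z\in\{\tau,\varepsilon\}$, we have $\mathbb E|Z(t)-Z(t')|^p\le C_p|t-t'|^{\eta_0p}$.

**Theorem 3.2 (Uniform Asymptotic Normality).** Suppose Assumptions I, IV and V hold, $\Lambda>2\ell$, and $P$ is not concentrated on two curves. Then $\sqrt n(\widehat\theta_{ATT}-\theta_{ATT})$ converges in distribution in $C[0,1]$ to a centered Gaussian process.

Resample units within groups, holding the design fixed. Let $\widehat q$ be the bootstrap $(1-\alpha)$-quantile of $\|\widehat\theta^*_{ATT}-\widehat\theta_{ATT}\|_\infty$. If the limit process is not identically zero, the band $\widehat\theta_{ATT}\pm\widehat q$ has simultaneous coverage tending to $1-\alpha$.

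The estimator and band are numerically invariant to $\Delta$, so both conclusions hold uniformly over all differential trends.

**Remark 2.** The formulas involve only increments between specified dates. In the practical scenario, the same proof applies at the observed dates whenever some design on those dates has positive denominators. No interpolation is needed.

### 3.3 Extension: Finitely Many Clocks

The duration bound can be replaced by a restriction on the number of clocks. For example, there may be fast and slow units, with types unobserved.

**Theorem 3.3 (Responses of Unlimited Duration).** Suppose Assumptions I and V hold and $\tau_i=A_i\theta_{G_i}$, where $G_i\in\{1,\dots,K\}$ and $K\ge2$ is known. Suppose that:

- the unknown curves $\theta_1,\dots,\theta_K$ vanish at zero and are linearly independent;
- each type has positive probability;
- within each type, the law of $A_i$ has at least three support points.

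Then the estimator constructed in Appendix A.5, which uses cumulants of orders two to four, has all the properties stated in Theorem 3.2.

The effect curves here lie on $K$ lines through the origin, and a trend only moves their intersection. We locate it by fitting quadratic equations, as in Kukush et al. (2004) and Vidal et al. (2005).

## 4 Discussion

Under independent noise, the aligned effect of smooth, nondegenerate responses can be recovered for arbitrary clocks, but only at a logarithmic rate. Assuming a common shape and constant speeds does not improve the rate for a peak. Under different restrictions on the responses, variation in timing gives $\sqrt n$ inference on the average effect with no restriction on the differential trend.

Assumption I is substantive. It excludes the group heteroskedasticity that Fang and Liebl (2025) allow, as well as timing that depends on untreated shocks. Some restriction of this kind is needed, since otherwise mean-zero variation can be moved freely between $\tau_i$ and $\varepsilon_i$.

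The band of Section 2 optimizes over laws on $\mathcal H$, and we do not claim that it is computationally practical. The bands of Section 3 are uniform in the trend, but not over effect laws approaching failure of identification. We have not studied their finite-sample behavior.

## Appendix A: Proofs of Theorems

Constants $C,c$ and those implicit in $\lesssim$ may change from line to line. In A.1 and A.2 they do not depend on $n$, $T$, $L$, the stage or the curve.

### A.1 Proof of Theorem 2.1: Honest Band for the Registered Effect

We first prove a deterministic approximation theorem. Put $z(v)=\min\{1,\operatorname{dist}(v,\{1,\dots,J\})^{1/2}\}$, with $z=1$ if $J=0$.

**Theorem I (Approximation of Stages).** There is $C=C(s,B,\kappa,J)$ with the following property. Let $L$ be an integer with $C\le L\le T$, and let $\delta=L^{-s}$. For each stage $v$ there are functionals $\Pi_1,\Pi_2$ of the form $\sum_{\omega\in\Omega_L}a_\omega e^{\mathrm i\omega(\tau)}$, with $\sum|a_\omega|\le L^{CL}$, such that for all $\tau\in\mathcal H$,
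$$
|y_\tau(v)-\Pi_1(\tau)|\le C\delta,\qquad |t_\tau(v)-\Pi_2(\tau)|\le\frac{C\delta}{z(v)+\sqrt\delta}.\tag{A.1}
$$

*Proof.* Let $r=\lceil s\rceil$. Extend functions from $[0,1]$ to $[-1,2]$ by a fixed linear reflection operator that is bounded in $C^k$ for each $k\le r+2$ (Hestenes, 1941). Write $\|\cdot\|$ for the $C^2$ norm of the extension. The class $\mathcal H$ is compact in this norm, because $s>2$ and the number of critical points is locally constant under the nondegeneracy conditions.

**First**, we smooth the curve. The spacings of the $t_k$ lie between $1/(2L)$ and $2/L$. Put
$$
\xi_k=\sin(\delta\tau(t_k))/\delta=\tau(t_k)+O(\delta).
$$
Near each node, interpolate $r$ consecutive values $\xi_k$ by a polynomial of degree less than $r$. Glue these polynomials with a smooth partition of unity at scale $1/L$, and call the result $f$.

By Taylor's theorem, each local polynomial differs from $\tau$ by $O(L^{k-s})$ in the $k$th derivative, for $k<r$. Neighboring polynomials differ from each other by $O(L^{k-s})$ for every $k$. Leibniz's rule gives
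$$
\|f^{(k)}\|_\infty\lesssim L^{(k-s)_+}\quad(k\le r+2),\qquad \|(f-\tau)^{(k)}\|_\infty\lesssim L^{k-s}\quad(k\le2).\tag{A.2}
$$
The map $\xi\mapsto f$ is linear, and $\|f\|\lesssim L^2\max_k|\xi_k|$ for every complex vector $\xi$.

**Second**, we introduce coordinates near a fixed reference curve $\tau_0\in\mathcal H$. After reversing time and changing sign if needed, we may take $v=j+w$ with $w\le1/2$, on a branch $[a,b]$ where $\tau_0$ increases.

Suppose for now that $a$ and $b$ are both critical points. For $x$ near $a$ and $\tilde x$ near $b$, define
$$
p=f'(x),\quad \tilde p=f'(\tilde x),\quad H=f(x)-px,\quad \tilde H=f(\tilde x)-\tilde p\tilde x,\quad R=\tilde H-H,
$$
$$
q=\int_0^1(1-\lambda)f''(x+\lambda(t-x))\,d\lambda,\qquad q_1=\int_0^1f''(x+\lambda(t-x))\,d\lambda,
$$
and
$$
\zeta=(t-x)\frac{\sqrt q}{\sqrt R},\qquad U_f(x,\tilde x,t)=(p,\tilde p,\zeta).
$$
Taylor's formula yields
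$$
f(t)-pt=H+\zeta^2R,\qquad f'(t)-p=(t-x)q_1.\tag{A.3}
$$
The Jacobian matrix of $U_f$ is triangular, with diagonal entries $f''(x)$, $f''(\tilde x)$ and $q_1/(2\sqrt q\sqrt R)$. Call their product $D_f$.

Choose $t_-<a$ with $\tau_0'<0$ on $[t_-,a)$, and let $t_+=t_{\tau_0}(j+3/4)$. When $f=\tau_0$ and $(x,\tilde x)=(a,b)$, the quantities $q,q_1,R$ are positive on $[t_-,t_+]$, and $\zeta$ increases from a negative value to $\sqrt{3/4}$. By continuity, there are $\eta,\lambda_0>0$ and a box $\mathcal W$, the product of small intervals around $a$ and $b$ with $[t_-,t_+]$, such that:

- For complex $f$ with $\|f-\tau_0\|<3\eta$, both $U_f$ and $D_f$ are holomorphic in $f$ and uniformly bounded on $\mathcal W$.
- For real such $f$, the curve has $J$ critical points in $[0,1]$. The quantities $q,q_1,R$ and the diagonal entries are bounded away from zero. The map $U_f$ is injective, and its image contains the cube of half-side $\lambda_0$ around $u_0=(0,0,\sqrt w)$ for every $w\le1/2$.

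The preimage of $u_0$ consists of the two landmarks of $f$ and the time $t_f(v)$.

If $b$ is an endpoint of the window, omit $\tilde x,\tilde p$ and set $\tilde H=f(b)$. If $a$ is an endpoint, omit $x$ and the coordinate $p$, and set $p=0$ and $H=f(a)$. In that case use $\zeta=(f(t)-H)/R$, with target value $w$, and take $t_-<a$ so close to $a$ that $\tau_0'>0$ on $[t_-,t_+]$. Both properties continue to hold, with $q,q_1$ absent when $a$ is an endpoint. We choose one $\eta$ for all half-branches of $\tau_0$.

**Third**, let $f$ be real, lie in this neighborhood and satisfy (A.2). Regard $t$ and $y=f(t)-pt$ as functions of $u=(p,\tilde p,\zeta)$. We claim that every derivative of order $r$ satisfies
$$
|\partial^ry|\lesssim L^{r-s},\qquad|\partial^rt|\lesssim\frac{L^{r-s}}{|\zeta|+1/L},\tag{A.4}
$$
where the denominator is replaced by one if $a$ is an endpoint.

Put $M_k=L^{(k+2-s)_+}$ for $k\ge0$. Then $M_0=1$ and $M_kM_{k'}\le M_{k+k'}$. In the variables $(x,t)$, (A.2) gives $|\partial^kq|\lesssim M_k$. Also,
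$$
(t-x)q=\int_0^1f'(x+\lambda(t-x))\,d\lambda-f'(x)
$$
has $k$th derivatives $O(M_{k-1})$ for $k\ge1$. Leibniz's rule therefore gives $|(t-x)\partial^kq|\lesssim M_{k-1}$.

Expand the derivatives of $(t-x)\sqrt q$ by the Leibniz and Faà di Bruno formulas. Whenever the factor $t-x$ remains, attach it to one differentiated copy of $q$. This bounds the $k$th derivatives by $CM_{k-1}$. The same bound holds for $p$, $\tilde p$ and $R^{-1/2}$, and hence for $U_f$.

It also holds for $U_f^{-1}$, by induction on $k$. Indeed, differentiating $U_f\circ U_f^{-1}$ a total of $k\ge2$ times expresses $\partial^kU_f^{-1}$ through terms of order
$$
M_{m-1}\prod_{i=1}^mM_{k_i-1}\le M_{k-1},\qquad m\ge2,\quad\sum_ik_i=k.
$$
In particular, $|\partial^rt|\lesssim M_{r-1}=L^{r-s+1}$.

We have $dH/dp=-x$ and $d\tilde H/d\tilde p=-\tilde x$. Thus $y=H+\zeta^2R$ gains one derivative, and $|\partial^ry|\lesssim M_{r-2}=L^{r-s}$.

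Now differentiate $f(t)-pt=y$ a total of $r$ times. The leading term is $(f'(t)-p)\partial^rt$. Every other term on the left is either a derivative of $t$ of order $r-1$, or has order $M_{m-2}\prod_iM_{k_i-1}$ with $m\ge2$ and $\sum_ik_i=r$. All of these are $O(M_{r-2})$. Since $|f'(t)-p|\gtrsim|\zeta|$ by (A.3), we obtain $|\zeta||\partial^rt|\lesssim L^{r-s}$. Combining the two bounds on $\partial^rt$ proves (A.4). If $a$ is an endpoint, the same argument applies with $y=H+\zeta R$ and $f'(t)\gtrsim1$.

**Fourth**, we apply a smoothed Kac–Rice formula. Let $d\le3$ be the number of coordinates. Let $\mathcal K$ be the inverse Fourier transform of a smooth function that is supported in the unit ball of $\mathbb R^d$ and equals one near zero. Then $\mathcal K$ decays faster than any power on $\mathbb R^d$, integrates to one, and has vanishing higher moments. It is entire, with $|\mathcal K(u)|\lesssim e^{|\operatorname{Im}u|}$. Define
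$$
\Phi(f)=\pm\int_{\mathcal W}t\,L^d\mathcal K\big(L(U_f-u_0)\big)\,D_f,
$$
where the sign is that of $D_{\tau_0}$. This functional is holomorphic and bounded by $e^{CL}$ on $\|f-\tau_0\|<3\eta$.

For $f$ as in the third step, a change of variables gives
$$
\Phi(f)=\int_{U_f(\mathcal W)}t(u)\,L^d\mathcal K(L(u-u_0))\,du .
$$
Expand $t(u)$ at $u_0$ to degree $r-1$. The kernel annihilates all nonconstant terms. On the segment from $u_0$ to $u$ we have $\sqrt w+1/L\le(|\zeta|+1/L)(1+L|u-u_0|)$. By (A.4), the remainder in the cube is therefore at most
$$
\frac{C\delta\,(1+L|u-u_0|)^{r+1}}{z(v)+1/L}.
$$
This also holds when $a$ is an endpoint, since then $z(v)\ge2^{-1/2}$. Contributions from outside the cube decay faster than any power of $L$, because the Taylor coefficients grow at most polynomially in $L$. As $\sqrt\delta\le1/L$, we obtain
$$
|\Phi(f)-t_f(v)|\lesssim\delta/(z(v)+\sqrt\delta).
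$$
Replacing the factor $t$ in $\Phi$ by $f(t)-pt$ approximates $y_f(v)$ within $C\delta$ in the same way.

**Fifth**, we return from $f$ to $\tau$, when both lie in the neighborhood. Turning values are extrema over fixed small intervals, so $|y_f(v)-y_\tau(v)|\lesssim\delta$. If $a$ is an endpoint, slopes are bounded below and the times also differ by $O(\delta)$.

Otherwise, form the coordinate $\zeta$ from $\tau$ and its own landmarks. It is bi-Lipschitz in $t$ and equals $\sqrt w$ at $t_\tau(v)$. Its value $\zeta_1$ at $t_f(v)$ satisfies $\zeta_1^2=w+O(\delta)$. The landmarks of $f$ and $\tau$ differ by $O(L^{1-s})=O(\sqrt\delta)$, so $\zeta_1\ge-C\sqrt\delta$.

If $\zeta_1\ge0$, then $|\zeta_1-\sqrt w|\lesssim\min\{\sqrt\delta,\delta/\sqrt w\}$. If $\zeta_1<0$, both $|\zeta_1|$ and $\sqrt w$ are $O(\sqrt\delta)$. In either case,
$$
|t_f(v)-t_\tau(v)|\lesssim\delta/(z(v)+\sqrt\delta).
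$$

**Finally**, we replace the local functionals by polynomials and glue them. Cover $\mathcal H$ by finitely many balls with centers $\tau_l$ and radii $\eta_l/2$, where $\eta_l$ comes from the second step. Let $\eta_*=\min_l\eta_l$.

By Cauchy's estimate, the $k$th homogeneous Taylor term of $\Phi$ at $\tau_l$ is at most $e^{CL}(\|f-\tau_l\|/3\eta_l)^k$. Truncation at degree $C_1L$ gives a polynomial $\Psi_l$ in $\xi$ with error at most $e^{-L}$ when $\|f-\tau_l\|\le2\eta_l$. On all smoothed curves from $\mathcal H$, we have $|\Psi_l|\le e^{C_2L}$.

By compactness, there are a finite set $\mathcal G\subset[0,1]$ and $\gamma_0>0$ such that members of $\mathcal H$ within $4\gamma_0$ of each other on $\mathcal G$ are within $\eta_*/2$ in norm. Let $b_\nu$ be the tensor Bernstein basis of degree $N$ in each variable $f(g)$, $g\in\mathcal G$, on $[-B-1,B+1]^{\mathcal G}$, indexed by its nodes $\nu$. These weights are nonnegative and sum to one. By Hoeffding's inequality, the nodes farther than $\gamma_0$ from $f|_{\mathcal G}$ have total weight at most $Ce^{-cN}$.

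If a node $\nu$ is within $2\gamma_0$ on $\mathcal G$ of some member of $\mathcal H$, assign to it the polynomial $\Psi_l$ of a ball containing that member. Otherwise assign zero. Let $\Psi$ be the sum of the assigned polynomials, weighted by $b_\nu$.

For large $L$ we have $\|f-\tau\|\le\min\{\gamma_0,\eta_*\}$. Each node within $\gamma_0$ of $f|_{\mathcal G}$ is then assigned an index $l$ with $\|\tau-\tau_l\|\le\eta_l$ and $\|f-\tau_l\|\le2\eta_l$. If $N$ is a large multiple of $L$, the other nodes contribute at most $e^{-L}$ to the error. Hence $\Psi$ satisfies the relevant bound in (A.1) on all of $\mathcal H$.

The polynomial $\Psi$ has degree $O(L)$ in $L+1$ variables, so it has at most $e^{CL}$ monomials. It is bounded by $L^{CL}$ on the complex unit polydisc, and Cauchy's estimate bounds its coefficients likewise. Substituting $\xi_k=\sin(\delta\tau(t_k))/\delta$ gives a trigonometric sum with coefficient sum at most $L^{CL}$. Its frequencies lie in $\Omega_L$ once the degree is at most $L^2$. ∎

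*Proof of Theorem 2.1.* **First**, apply Hoeffding's inequality to real and imaginary parts. With probability at least $1-\alpha$, every $\widehat\psi_d(\omega)$ is at distance less than $c_n$ from its mean $\psi_d(\omega)$. Assumptions I and II give $\psi_1=\psi_P\psi_0$. On this event $P\in\widehat{\mathcal Q}$, which proves coverage. We work on this event below.

**Second**, take $L=\lfloor\min\{T,c\log n/\log\log n\}\rfloor$. If $L$ is below any fixed constant, the trivial width bound $2B$ suffices. We may therefore assume that $L$ and $n$ are large. For $\omega\in\Omega_L$,
$$
|\psi_0(\omega)-1|\le\sigma L^{2-s}\le1/2,
$$
so $|\widehat\psi_0(\omega)|\ge1/4$. Every $Q\in\widehat{\mathcal Q}$ then satisfies $|\psi_Q(\omega)-\psi_P(\omega)|\le16c_n$.

Since $\log|\Omega|\lesssim(\log n)^2$, a small enough $c$ gives $L^{CL}c_n\le\delta$. Theorem I yields, for every stage,
$$
|y_Q(v)-y_P(v)|\lesssim\delta,\qquad|t_Q(v)-t_P(v)|\lesssim e(v):=\frac{\delta}{z(v)+\sqrt\delta}.
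$$

**Finally**, we convert the horizontal error into a vertical one. The coordinates above show that $t_\tau$ is uniformly bi-Lipschitz in $z(v)$ on a half-branch adjacent to a turning point, and in $v$ on a half-branch adjacent to an endpoint. All $t_\tau$ are increasing, so the same is true of $t_P$. Also, $y_P$ is affine with bounded slope on each branch. It follows that $\theta_P$ is Lipschitz, with $|\theta_P'(t)|\lesssim z(v)+|t-t_P(v)|$ for almost every $t$ and every $v$. Hence
$$
\big|\theta_Q(t_Q(v))-\theta_P(t_Q(v))\big|\lesssim\delta+e(v)\{z(v)+e(v)\}\lesssim\delta .
$$
The map $t_Q$ is onto $[0,1]$ and $\delta\lesssim\rho_{n,T}$, which gives the width bound. The band is measurable because the $\theta_Q$ are uniformly Lipschitz and $\widehat{\mathcal Q}$ is defined by strict inequalities in finitely many statistics. ∎

### A.2 Proof of Theorem 2.2: Matching Lower Bound

It suffices to prove the bounds $T^{-s}$ and $(\log\log n/\log n)^s$ separately.

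**First**, choose a polynomial $\theta_0$ with $\theta_0(0)=0$, $\theta_0'(0)>0$, $\theta_0'(1)\ne0$ and exactly $J$ critical points in $(0,1)$, all nondegenerate. If $J\ge1$, arrange that the first, $u_*$, is its unique maximizer on $[0,1]$.

For finite $T$, add a smooth bump of height $cT^{-s}$ supported between two observation dates. The original and perturbed curves lie in $\mathcal H$. The point masses at these curves generate identical data, and each curve is its own registered effect. This gives the first bound, with $S_i=1$.

**Second**, for any points $S_0<\dots<S_N$, the weights $\prod_{i\ne j}(S_j-S_i)^{-1}$ alternate in sign and annihilate polynomials of degree less than $N$. Normalizing gives probability laws $\pi_+$ and $\pi_-$, on the even and odd points respectively, with equal moments of all orders below $N$.

Let $k$ be large and $\delta=k^{-s}$. We construct $N\asymp k$ such points and a family $g_S\in\mathcal H$ that is polynomial in $S$, of a degree $d$ not depending on $k$. We then let $P_\pm$ be the law of $g_S$ under $\pi_\pm$.

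**Third**, suppose $J\ge1$. Put $r=\lceil s\rceil$ and $S_j=e^{j\pi/k}$ for $0\le j\le N=\lfloor c_0k\rfloor$, with $c_0$ small. Define
$$
\theta_\pm(u)=\theta_0(u)\pm\delta u^r\cos(k\log(u/u_*)),\qquad g_S(t)=\theta_0(St)+\delta S^rt^r\cos(k\log(t/u_*)).
$$
Then $g_{S_j}(t)$ equals $\theta_+(S_jt)$ for even $j$ and $\theta_-(S_jt)$ for odd $j$. Both laws therefore have the claimed form.

The $i$th derivative of the perturbation is $O(k^{i-s})$ for $i\le r$. Its Hölder norm is thus bounded and its $C^2$ norm tends to zero, so $g_S\in\mathcal H$.

Under $P_\pm$, every curve has its maximum at stage one, with height equal to the peak of $\theta_\pm$. This is also the maximum of $\theta_{P_\pm}$. The peak of $\theta_+$ is at least $\theta_0(u_*)+\delta u_*^r$. The peak of $\theta_-$ is attained within $O(\delta k)$ of $u_*$, where the cosine is positive because $\delta k^2\to0$. It is therefore at most $\theta_0(u_*)$. The registered effects differ by at least $\delta u_*^r$.

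**Fourth**, suppose $J=0$. For $|S|\le1/4$, take
$$
g_S(t)=t+(S+\delta\cos kt)\,t(1-t).
$$
Without the perturbation, this curve reaches $1/2$ at $\varphi(S)=(1+S+\sqrt{1+S^2})^{-1}$. For the integers $j$ with $|j\pi/k-1/2|\le1/20$, define $S_j$ by $\varphi(S_j+(-1)^j\delta)=j\pi/k$. For large $k$ these points are strictly monotone in $j$, so the second step applies after relabeling. The curve $g_{S_j}$ reaches $1/2$ exactly at $j\pi/k$.

The differences $j\pi/k-\varphi(S_j)$ alternate in sign and have size of order $\delta$. The analytic function $\varphi$ is within $Ce^{-cN}$ of a polynomial of degree less than $N$. The mean times of stage $1/2$ under $P_+$ and $P_-$ therefore differ by at least $c\delta$. Both registered curves have slopes bounded below, so their sup-norm distance is at least $c\delta$.

**Finally**, let $p_\pm$ be the density of one treated path with respect to the law of $\sigma W$. Put $\langle g,h\rangle=\sigma^{-2}\int g'h'$ and $\nu=\pi_+-\pi_-$. The Cameron–Martin formula gives
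$$
\mathbb E(p_+-p_-)^2=\sum_{j\ge0}\frac1{j!}\iint\langle g_S,g_{S'}\rangle^j\,\nu(dS)\nu(dS')\le4\sum_{j\ge N/d}\frac{C^j}{j!}\le e^{-ck\log k}.
$$
The terms with $jd<N$ vanish by moment matching. By Cauchy–Schwarz, the samples are within total variation distance $ne^{-(c/2)k\log k}$. Taking $k$ to be a large multiple of $\log n/\log\log n$ makes this at most $\gamma$. Controls have the same law in both cases, and discrete observation cannot increase the distance. This proves the theorem.

For Remark 1, write $g_S=\sum_{j\le d}S^jf_j$ and take $\varepsilon=\sigma'\sum_jZ_jf_j$, with independent standard normal $Z_j$ and a small fixed $\sigma'$. A treated path is then a function of $(S^j+\sigma'Z_j)_{j\le d}$. The same calculation applies with inner product $\sigma'^{-2}\sum_j(SS')^j$. ∎

### A.3 Proof of Theorem 3.1: Sharp Identified Set

**First**, a continuous curve with nonzero increment over an interval is active somewhere in its interior. Conversely, every neighborhood of an active point contains a rational interval with nonzero increment. Thus $g$ is short if and only if $g[F]g[G]=0$ for all separated intervals, and it suffices to check rational ones.

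Observationally equivalent structures have the same $\Gamma$, so their average effects solve (3) and (4). Conversely, let $m$ be a solution and put $c=m-\theta_{ATT}$. For separated $F,G$,
$$
Z:=(\tau+c)[F]\,(\tau+c)[G]=c[G]\tau[F]+c[F]\tau[G]+c[F]c[G].
$$
Equation (3) says $\mathbb EZ=0$. Equation (4), in both orders, says that $Z$ is uncorrelated with $\tau[F]$ and $\tau[G]$. Since $Z$ is an affine function of these variables, $Z=0$ almost surely. Hence $\tau+c$ is almost surely short. The structure $(\tau+c,\Delta-c,\varepsilon)$ generates the same data and has average effect $m$.

This proves the description of the set. It also shows that its elements are the curves $\theta_{ATT}+c$ for which $c(0)=0$ and $\tau+c$ is almost surely short.

**Second**, the set $\mathcal A$ is closed, and almost surely it contains every active point of $\tau$. Let $e_0,e_1$ be its extreme points and $\mu$ their midpoint.

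If $\Lambda<2\ell$, every point of a small interval around $\mu$ is within $\ell$ of all of $\mathcal A$. Any $c$ with $c(0)=0$ that is active only in this interval is admissible, as are all its multiples. If $\mathcal A$ is empty, any small interval will do. This proves part 1.

**Third**, let $\Lambda\ge2\ell$ and let $c\ne0$ be admissible. If one of $c$, $\tau$ and $\tau+c$ is active at a point, then at least two of them are. A nonconstant continuous curve has more than one active point, so $c$ is active at some $t\ne\mu$. Suppose $t<\mu$, the other case being symmetric. Then $e_1-t>\ell$.

Fix a small neighborhood of $e_1$. With positive probability, $\tau$ is active at some $t'$ in it. Such a curve is inactive at $t$. Then $\tau+c$ is active at $t$, hence inactive at $t'$, and so $c$ is active at $t'$. Shrinking the neighborhood shows that $c$ is active at $e_1$. The same argument, starting from $e_1$, shows that $c$ is active at $e_0$.

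**Finally**, neither $\tau$ nor $\tau+c$ can be active at both $e_0$ and $e_1$. Almost surely, one of them is therefore active at $e_0$ and constant after $\mu$, while the other is active at $e_1$ and zero before $\mu$. Consequently $\tau$ equals one of
$$
\tau^{(1)}(t)=-c(t\wedge\mu),\qquad\tau^{(2)}(t)=c(t\wedge\mu)-c(t).
$$
This proves part 3. Both curves occur because $\Lambda>\ell$, and necessarily $c=-\tau^{(1)}-\tau^{(2)}$.

Conversely, suppose $P$ is concentrated on two curves. Then this choice of $c$ sends each to the negative of the other, so it is admissible. It is nonzero because $\Lambda>\ell$. This proves part 2. ∎

### A.4 Proof of Theorem 3.2: Uniform Asymptotic Normality

**First**, we find a design with positive denominators. Choose a rational $\mu$ with $e_0<\mu-\ell$ and $e_1>\mu+\ell$. Near $e_0$ and $e_1$, choose rational anchors $I_1,I_2$ whose effect increments are nonzero with positive probability. These increments cannot both be nonzero, so each has positive variance.

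Suppose the covariance matrix of $(\tau[F],\tau[I_2])$ were singular for every rational $F\subset[0,\mu]$, and that of $(\tau[F],\tau[I_1])$ for every rational $F\subset[\mu,1]$. Each of these increments would be an affine function of the corresponding anchor increment. In particular, $\tau[I_1]=a\tau[I_2]+b$ with $a\ne0$, and the whole curve would be a function of $\tau[I_2]$.

The identity $\tau[I_1]\tau[I_2]=0$ would then leave at most two values for $\tau[I_2]$, and hence for $\tau$. This contradicts the hypothesis, so a suitable design exists.

**Second**, the first design with positive denominators has finitely many predecessors. Each has a denominator equal to zero, whose estimate is $O_P(n^{-1/2})$. Our rule therefore selects this first design with probability tending to one.

**Third**, sample central moments are unchanged when one curve is added to every unit in a group. This proves invariance, and we may set $\Delta=0$.

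The required moments are polynomials in sample means of products of at most three increments. The interval of at most one factor varies with $t$. By Hölder's inequality, these products satisfy the increment bounds in Assumption V. By the Marcinkiewicz–Zygmund inequality, so do their centered, normalized sums, uniformly in $n$. Kolmogorov's tightness criterion and the multivariate central limit theorem give a joint Gaussian limit in a product of copies of $C[0,1]$.

For the fixed design, (5) and (6) define a Fréchet differentiable function of these means. Its population value is $\theta_{ATT}$. The delta method gives the Gaussian limit.

**Finally**, a central limit theorem in a separable Banach space implies consistency in probability of the bootstrap (Giné and Zinn, 1990). Differentiable maps preserve this consistency (van der Vaart and Wellner, 1996, Theorem 3.9.11). The norm of a nonzero centered Gaussian element of $C[0,1]$ has a continuous distribution function that is strictly increasing on $(0,\infty)$ (Davydov et al., 1998, Section 11). The coverage statement follows. ∎

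### A.5 Proof of Theorem 3.3: Responses of Unlimited Duration

**First**, a linear functional of $\tau$ has zero variance only if it annihilates every $\theta_k$. By linear independence and continuity, there are therefore $K$ rational dates $\mathbf t$ for which $\tau(\mathbf t)$ has nonsingular covariance $\Sigma$. The vectors $\theta_k(\mathbf t)$ then form a basis of $\mathbb R^K$. It follows that
$$
\tau(t)=b(t)^\top\tau(\mathbf t),\qquad b(t)=\Sigma^{-1}\operatorname{Cov}(\tau(\mathbf t),\tau(t)),
$$
and so $\theta_{ATT}(t)=b(t)^\top\theta_{ATT}(\mathbf t)$.

**Second**, put $Z=\tau(\mathbf t)-\theta_{ATT}(\mathbf t)$. Its cumulants of orders two to four are the differences between those of $X(\mathbf t)-X(0)$ in the two groups. They determine the Gram matrix of the monomials in $Z$ of degree at most two. The kernel of this matrix consists of the polynomials of degree at most two that vanish at $Z$ almost surely.

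Introduce coordinates $\xi$ by $z+\theta_{ATT}(\mathbf t)=\sum_k\xi_k\theta_k(\mathbf t)$. The support of $Z$ lies on the coordinate axes and contains at least three points of each. A quadratic vanishing on the support therefore vanishes on every axis. The kernel is thus spanned by the $K(K-1)/2$ products $\xi_j\xi_k$ with $j<k$.

Let $q_1,q_2,\dots$ be a basis of this kernel with orthonormal coefficient vectors. The function $\sum_l|\nabla q_l(z)|^2$ is a strictly convex quadratic with minimizer $-\theta_{ATT}(\mathbf t)$. It depends only on the orthogonal projection onto the kernel.

**Finally**, select $\mathbf t$ by the rule of Section 3.2, applied to the estimated determinant of $\Sigma$. These dates play the role of the design. Replace cumulants by sample cumulants, and replace the kernel by the eigenspace of the $K(K-1)/2$ smallest eigenvalues of the estimated Gram matrix. Let $\widehat z$ minimize the resulting quadratic, and set
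$$
\widehat\theta_{ATT}(t)=-\widehat b(t)^\top\widehat z .
$$
Set the estimator to zero if any of these steps is not uniquely defined.

The population Gram matrix has a gap between its zero and nonzero eigenvalues. The estimator is therefore a smooth function of the sample moments near their population values. It uses only central moments and so is invariant to $\Delta$. The last two steps of A.4, with products of up to four increments, complete the proof. ∎
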